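# Learning Mixed Equilibria: A Short Proof of Global Convergence

Claude

*Autonomous unpublished manuscript*

Fudenberg and Kreps showed that fictitious play with privately observed payoff shocks converges almost surely in any 2 × 2 game whose only equilibrium is completely mixed. We derive their theorem from one inequality for running averages and the strong law of large numbers. The proof uses no stochastic approximation, no second-order estimate, and no martingale convergence theorem. It also dispenses with their conditions on the densities of the shocks. *Journal of Economic Literature* Classification Number: C72.

## 1. INTRODUCTION

A mixed equilibrium asks each player to randomize with probabilities that are fixed by someone else's payoffs. Can players find those probabilities by responding to what they have seen? Fudenberg and Kreps (1993, Proposition 8.1) proved that in 2 × 2 games with a unique, completely mixed equilibrium, they can. If payoffs are subject to private shocks, as in Harsanyi (1973), and the players follow fictitious play (Brown, 1951), then behavior converges with probability one to the equilibrium of the perturbed game.

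The proofs known to us compute the expected motion of beliefs, show that it leads to equilibrium, and then show that the random process follows it. The last step rests either on supermartingale convergence or on the limit theorems of stochastic approximation.¹ This paper gives a more direct argument, with three features:

(1) It is short and self-contained. A deterministic inequality is applied once to each player. When the two results are added, the distance from equilibrium is bounded, up to a vanishing error, by an average of bounded terms with conditional mean zero.

(2) It proves the whole theorem under weaker hypotheses. The shocks need not have bounded densities, densities that are positive near equilibrium, or compact supports.

(3) It carries over to players who follow fictitious play only asymptotically, and to zero-sum games of any size.

Section 2 sets out the model. Section 3 states and proves the theorem and compares the proof with its predecessors. Section 4 gives the extensions. The Appendix includes a proof of the strong law in the form we use, so that the main argument depends on no outside limit theorem.

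The ingredients are not new. Our measure of distance is the Lyapunov function of Fudenberg and Kreps, and the inequality is a form of the "be the leader" lemma of Hannan (1957) and Kalai and Vempala (2005). The contribution is to show that together they reduce the theorem to the law of large numbers.

¹ Besides the original paper, see Kaniovski and Young (1995), Benaïm and Hirsch (1999), Hofbauer and Sandholm (2002), and Hofbauer and Hopkins (2005). These papers also treat games, such as coordination games, about which our argument says nothing.

## 2. FORMULATION

Two players, each with actions 1 and 2, meet at dates $t=1,2,\ldots$. Player 1 (she) chooses a row and player 2 (he) a column. At date $t$, the profile $a=(a^1,a^2)$ pays player $i$ the amount $v^i(a)+e^i_t(a^i)$. We call $(v^1,v^2)$ the *underlying game*.

The shock vectors $e^i_t$ are independent across players and dates, and each player's shocks are identically distributed. We assume only that $e^i_t(2)-e^i_t(1)$ has a continuous distribution function $F^i$.² A player's action is a measurable function of past actions and of that player's own shocks, including the current one.

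Let $X_t$ be the indicator of row 1 at date $t$, and $Y_t$ the indicator of column 1. A bar denotes a running average, as in $\bar X_t=(X_1+\cdots+X_t)/t$. Let $\mathcal F_t$ be the $\sigma$-field generated by all shocks through date $t$. The *induced marginal distributions on actions* are described by

$$p_t=\mathbf E[X_t\mid\mathcal F_{t-1}],\qquad q_t=\mathbf E[Y_t\mid\mathcal F_{t-1}].$$

### Assessments

Let $\mu^i_t$ be the probability that player $i$ assigns at date $t$ to the rival's first action. Under fictitious play,

$$\mu^1_t=\frac{\eta^1(1)+Y_1+\cdots+Y_{t-1}}{\eta^1(1)+\eta^1(2)+t-1},\qquad \mu^2_t=\frac{\eta^2(1)+X_1+\cdots+X_{t-1}}{\eta^2(1)+\eta^2(2)+t-1},$$

where each player's initial weights $\eta^i(1),\eta^i(2)$ are nonnegative with positive sum. The numerators differ from $t\bar Y_t$ and $t\bar X_t$, and the denominators from $t$, by bounded amounts. Hence, along every history,

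$$\mu^1_t-\bar Y_t\to0\qquad\text{and}\qquad\mu^2_t-\bar X_t\to0.\tag{2.1}$$

### Behavior Rules

Behavior is *myopic*: each player maximizes the current expected payoff, given the current assessment and shock. In the underlying game, the gains from using action 1 rather than action 2 are the affine functions

$$\begin{aligned}\Delta^1(q)&=q\,[v^1(1,1)-v^1(2,1)]+(1-q)\,[v^1(1,2)-v^1(2,2)],\\ \Delta^2(p)&=p\,[v^2(1,1)-v^2(1,2)]+(1-p)\,[v^2(2,1)-v^2(2,2)].\end{aligned}$$

Player $i$ takes action 1 when $e^i_t(2)-e^i_t(1)<\Delta^i(\mu^i_t)$, and action 2 when the inequality is reversed. Ties have probability zero. With $\beta^i=F^i\circ\Delta^i$, a continuous map of $[0,1]$ into itself, we therefore have

$$p_t=\beta^1(\mu^1_t),\qquad q_t=\beta^2(\mu^2_t).\tag{2.2}$$

DEFINITION. The pair $(p_*,q_*)$ is a *Nash distribution* if $p_*=\beta^1(q_*)$ and $q_*=\beta^2(p_*)$.

² This follows from the absolute continuity in Assumption 7.1 of Fudenberg and Kreps. Their Assumption 8.3 is not needed.

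## 3. GLOBAL CONVERGENCE

The following result contains Proposition 8.1 of Fudenberg and Kreps.

PROPOSITION 3.1. *Suppose the underlying game has exactly one Nash equilibrium, and that it is completely mixed. Then there is exactly one Nash distribution $(p_*,q_*)$. Under fictitious play with any initial weights, $(p_t,q_t)\to(p_*,q_*)$ with probability one. The frequencies $(\bar X_t,\bar Y_t)$ and the assessments $(\mu^2_t,\mu^1_t)$ converge almost surely to the same limit.*

### Preliminaries

LEMMA 3.2. *Under the hypothesis of the proposition, and after exchanging the players' names if necessary, $\beta^1$ is nonincreasing and $\beta^2$ is nondecreasing. There is exactly one Nash distribution.*

*Proof.* Because there is a completely mixed equilibrium, each $\Delta^i$ vanishes somewhere in $(0,1)$. If both slopes were nonnegative, then $\Delta^1(1)\ge0$ and $\Delta^2(1)\ge0$, so row 1–column 1 would be a second equilibrium. If both were nonpositive, then $\Delta^1(0)\ge0\ge\Delta^2(1)$, so row 1–column 2 would be. Thus the slopes have opposite signs, which gives the first claim.

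The function $p-\beta^1(\beta^2(p))$ is then continuous and strictly increasing. It is nonpositive at 0 and nonnegative at 1, so it has exactly one zero $p_*$, and $q_*=\beta^2(p_*)$. ■

The next lemma involves neither games nor probability.

LEMMA 3.3. *Let $g\colon[0,1]\to\mathbb R$ be nondecreasing. For any $c,z_1,\ldots,z_n\in[0,1]$,*

$$\int_c^{\bar z_n}g\;\le\;\frac1n\sum_{t=1}^n(z_t-c)\,g(\bar z_t).$$

*Proof.* Put $G(z)=\int_c^z g$ and $\bar z_0=c$. Since $g$ is nondecreasing, $G(b)-G(a)\le(b-a)g(b)$, whichever of $a$ and $b$ is larger. Therefore

$$\begin{aligned}tG(\bar z_t)-(t-1)G(\bar z_{t-1})&=(t-1)\,[G(\bar z_t)-G(\bar z_{t-1})]+[G(\bar z_t)-G(c)]\\&\le[(t-1)(\bar z_t-\bar z_{t-1})+(\bar z_t-c)]\,g(\bar z_t)\\&=(z_t-c)\,g(\bar z_t).\end{aligned}\tag{3.1}$$

Sum over $t=1,\ldots,n$ and divide by $n$. ■

We also use the strong law in the following standard form, proved in the Appendix.

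LEMMA 3.4. *If the random variables $D_t$ are uniformly bounded, $D_t$ is $\mathcal F_t$-measurable, and $\mathbf E[D_t\mid\mathcal F_{t-1}]=0$, then $\bar D_n\to0$ with probability one.*

### The Intuition for the Proof

Consider the time average of $(p_t-p_*)(q_t-q_*)$. Player 2 leans toward his first action when his rival has overplayed hers. By Lemma 3.3, this keeps the average asymptotically nonnegative whatever she does, with a margin that measures how far her frequency is from equilibrium. Player 1 leans the other way, and so keeps the same average asymptotically nonpositive, with a margin of her own. Both margins must therefore vanish.

### The Proof of Proposition 3.1

Let $g=\beta^2-q_*$ and $h=p_*-\beta^1$. These functions are continuous and nondecreasing, and $g(p_*)=h(q_*)=0$. By (2.1), (2.2), and uniform continuity, along every history

$$g(\bar X_t)=q_t-q_*+o(1),\qquad h(\bar Y_t)=-(p_t-p_*)+o(1).\tag{3.2}$$

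Apply Lemma 3.3 to $g$ and the $X_t$ with $c=p_*$, and to $h$ and the $Y_t$ with $c=q_*$. Add the results and substitute (3.2). Since the averages of a sequence tending to zero also tend to zero,

$$\int_{p_*}^{\bar X_n}g+\int_{q_*}^{\bar Y_n}h\;\le\;\frac1n\sum_{t=1}^n\Big[(X_t-p_*)(q_t-q_*)-(Y_t-q_*)(p_t-p_*)\Big]+o(1).\tag{3.3}$$

The term in brackets is at most 2 in absolute value, and its expectation given $\mathcal F_{t-1}$ is

$$(p_t-p_*)(q_t-q_*)-(q_t-q_*)(p_t-p_*)=0.$$

By Lemma 3.4, the right side of (3.3) tends to zero with probability one. Both integrals on the left are nonnegative, so both tend to zero with probability one.

Fix a history on which they do, and let $u$ be any limit point of $\bar X_n$. Then $\int_{p_*}^u g=0$. Since $g$ is continuous, vanishes at $p_*$, and does not change sign between $p_*$ and $u$, this forces $g(u)=0$. By compactness $g(\bar X_n)\to0$, and (3.2) gives $q_n\to q_*$. The same reasoning with $h$ gives $p_n\to p_*$.

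Finally, Lemma 3.4 applied to $X_t-p_t$ and to $Y_t-q_t$ shows that $(\bar X_n,\bar Y_n)\to(p_*,q_*)$ almost surely. The assessments follow by (2.1). ■

### Comparison with Earlier Proofs

(1) The left side of (3.3) is the Lyapunov function of Fudenberg and Kreps, and the cancellation in the conditional mean is the one behind their closed orbits. Starting from that function, their proof takes four steps:

- a second-order bound on its expected increment, which uses bounded densities;
- a proof that the first-order drift is strictly negative away from equilibrium, which uses positive densities;
- the construction of a supermartingale, to show that the function has a limit;
- a second martingale argument, to exclude a positive limit.

Here the exact inequality (3.1) takes the place of the first two steps. It has no remainder because $g$ is evaluated at the average that already includes the current action. Passing back to what the players knew costs only the $o(1)$ in (3.2), which absorbs the initial weights as well. The strong law takes the place of the last two steps, because (3.3) bounds the function itself by a quantity that tends to zero.

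(2) The later proofs draw on general theorems of stochastic approximation. Benaïm and Hirsch (1999) use the theorem that limit sets of the process are chain recurrent for an associated differential equation, and then analyze the planar flow. Hofbauer and Sandholm (2002) combine the same theory with Lyapunov functions and a representation theorem for random utility. The proof above needs no differential equation, and so no theorem relating the process to one.

(3) Lemma 3.3 is the "be the leader" inequality written for a scalar response function. For power functions it is also the main step in Elliott's (1926) proof of Hardy's inequality. Adding two one-player inequalities is the familiar regret argument for zero-sum games. The closest instance we know concerns continuous-time fictitious play without shocks: see Driesen (2009) and Viossat and Zapechelnyuk (2013, Remark 4), who build on Monderer *et al.* (1997). For randomized play, regret bounds give approximate consistency (Fudenberg and Levine, 1995) and approximate equilibria of the underlying game (Dziwoki and Horčík, 2025). In (3.3) the inequalities are centered at the Nash distribution, and they give exact, almost sure convergence of behavior. We have not found this proof of the theorem in the literature.

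## 4. EXTENSIONS OF PROPOSITION 3.1

### More General Assessments and Behavior

The next two notions are those of Fudenberg and Kreps.

DEFINITIONS. Assessments, taken to be arbitrary functions of past actions, are *asymptotically empirical* if (2.1) holds along every history.³ Behavior is *asymptotically myopic* if there are numbers $\varepsilon_t\to0$ such that each player's date-$t$ action is within $\varepsilon_t$ of optimal, given that player's assessment and current shock.

Fudenberg and Kreps observe that their proof allows such rules if the departures from fictitious play vanish quickly enough. In (3.3) the errors are averaged rather than summed, so no rate is required.

PROPOSITION 4.1. *Proposition 3.1 holds for all asymptotically empirical assessments and all asymptotically myopic behavior.*

*Proof.* Player 1 must choose a row whenever it is better than the other by more than $\varepsilon_t$. Hence

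$$F^1\big(\Delta^1(\mu^1_t)-\varepsilon_t\big)\le p_t\le F^1\big(\Delta^1(\mu^1_t)+\varepsilon_t\big).$$

A continuous distribution function is uniformly continuous, so $p_t=\beta^1(\bar Y_t)+o(1)$ by (2.1). Likewise $q_t=\beta^2(\bar X_t)+o(1)$. This is (3.2), and the rest of the proof is unchanged. ■

³ It makes no difference whether $\mu^1_t$ is compared with $\bar Y_t$ or with $\bar Y_{t-1}$, since these differ by at most $1/t$.

### More Actions and More Players

The argument does not depend on the geometry of the plane. Take any finite number of players, each with a finite action set $A^i$. Call the underlying game *pairwise zero-sum* if

$$v^i(a)=\sum_{j\ne i}M^{ij}(a^i,a^j),\qquad\text{where } M^{ji}=-(M^{ij})^{\mathsf T}.$$

This class includes all two-player zero-sum games. As before, shocks are independent across players and dates and identically distributed over time. A Nash distribution is a profile of distributions on actions, each of which is induced by best responses to the others.

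PROPOSITION 4.2. *Suppose the underlying game is pairwise zero-sum and each player's shock vector has an absolutely continuous distribution. Suppose behavior is myopic and that, along every history, the difference between each player's marginal assessment of each rival and that rival's empirical frequencies tends to zero. Then there is exactly one Nash distribution, and the induced marginal distributions on actions converge to it with probability one.*

The proof is in the Appendix. For two players whose shocks have strictly positive densities and smooth choice probabilities, convergence is due to Hofbauer and Sandholm (2002). Park *et al.* (2023) treat logit responses in zero-sum network games. We include the proposition to show that the short argument reaches these games too.

## APPENDIX: REMAINING PROOFS

*Proof of Lemma 3.4.* This is the classical subsequence argument. Let $|D_t|\le K$ and $S_n=D_1+\cdots+D_n$. For $s<t$, conditioning on $\mathcal F_{t-1}$ gives $\mathbf E[D_sD_t]=0$, so $\mathbf E[S_n^2]\le K^2n$. Hence

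$$\mathbf E\sum_{k\ge1}\big(S_{k^2}/k^2\big)^2\le K^2\sum_{k\ge1}k^{-2}<\infty,$$

and $S_{k^2}/k^2\to0$ almost surely. For $k^2\le n<(k+1)^2$ we have $|S_n|/n\le|S_{k^2}|/k^2+2K/k$. ■

*Proof of Proposition 4.2.* For $z^i\in\mathbb R^{A^i}$, let $C^i(z^i)$ be the distribution of the action that maximizes $z^i(a)+e^i(a)$, and put

$$W^i(z^i)=\mathbf E\Big[\max_a\big(z^i(a)+e^i(a)\big)-\max_a e^i(a)\Big].$$

As a function of $z^i$, the integrand is convex, is 1-Lipschitz in the sup norm, and vanishes at zero. At any given $z^i$ the maximizer is almost surely unique, and is then locally constant. By dominated convergence, $C^i$ is continuous and is the gradient of the convex function $W^i$.

Stack the players' vectors, writing $C(z)=(C^i(z^i))_i$ and $W(z)=\sum_iW^i(z^i)$. Let $M$ be the skew-symmetric matrix with blocks $M^{ij}$ and zero diagonal blocks. The Nash distributions are the solutions of $\alpha=C(M\alpha)$. One exists by Brouwer's theorem, since this map sends the product of the players' simplices continuously into itself. Let $\alpha_*$ be any solution, and set

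$$c=M\alpha_*,\qquad G(z)=W(z)-W(c)-\alpha_*\cdot(z-c).$$

Then $G$ is convex with gradient $g=C-\alpha_*$. Both $G$ and $g$ vanish at $c$, so $G\ge0$.

Now let $X_t$ be the stacked indicator vector of the actions at date $t$, and let $\pi_t=\mathbf E[X_t\mid\mathcal F_{t-1}]$. Expected payoffs depend only on marginal assessments, and $C$ is uniformly continuous on bounded sets, so $\pi_t=C(M\bar X_t)+o(1)$.

Convexity gives $G(b)-G(a)\le(b-a)\cdot g(b)$, so the calculation (3.1) holds with inner products. Taking $z_t=MX_t$ and summing,

$$0\le G(M\bar X_n)\le\frac1n\sum_{t=1}^n(\pi_t-\alpha_*)\cdot M(X_t-\alpha_*)+o(1).$$

The summands are uniformly bounded. Their conditional means are $(\pi_t-\alpha_*)\cdot M(\pi_t-\alpha_*)$, which vanish by skew-symmetry. By Lemma 3.4, $G(M\bar X_n)\to0$ almost surely.

On that event, every limit point of the bounded sequence $M\bar X_n$ minimizes $G$ over the whole space, and so is a zero of $g$. Thus $C(M\bar X_n)\to\alpha_*$ and $\pi_n\to\alpha_*$. Since $\alpha_*$ was an arbitrary Nash distribution, there is only one. ■
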